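# The Worst-Case Gap Between Non-Linear Matrix Factorization and the Kernel Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized matrix factorization approximates a feature matrix $\phi(X)$ by $\phi(D)C$ and penalizes the Frobenius norms of the two factors. Fan, Yang and Udell support this penalty by showing that it is at least a nuclear norm. We determine how much larger it can be. For every kernel, relative error $\epsilon$ can be achieved with $\|\phi(D)\|_F\|C\|_F\le\|\phi(X)\|_*/(4\epsilon)$. For the Gaussian RBF kernel and every polynomial kernel of degree at least two, the factor $1/(4\epsilon)$ is optimal for each $\epsilon\le1/2$ when the data dimension is unrestricted. The lower bound allows any number of atoms in any positions. For the RBF kernel in fixed dimension $m$, the worst-case factor is asymptotic to $(\frac12\ln\frac1\epsilon)^{m/4}/\sqrt{\Gamma(m/2+1)}$ as $\epsilon\to0$. For this kernel we also prove a sharp $2/3$ power law between the optimal values of the factorized problem and its nuclear norm relaxation.

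## I. Introduction

Many methods for denoising and completing matrices rest on the identity
$$
\|Z\|_*=\min_{BC=Z}\|B\|_F\|C\|_F=\min_{BC=Z}\tfrac12\left(\|B\|_F^2+\|C\|_F^2\right),\tag{1}
$$
which replaces the nuclear norm by smooth penalties on two factors [4]. For data $X\in\mathbb R^{m\times n}$ with nonlinear structure, the matrix expected to be nearly low-rank is the kernel feature matrix $\phi(X)=[\phi(x_1),\dots,\phi(x_n)]$. Its left factor may be too large to store. Kernelized methods [1], [2] therefore require $B=\phi(D)$, where the dictionary $D\in\mathbb R^{m\times d}$ consists of $d$ atoms in the data space.

With this requirement, (1) becomes an inequality. Fan, Yang and Udell [1] use the inequality to justify the regularizer of their robust non-linear matrix factorization (RNLMF), and they note that equality may fail. In this paper we find the worst-case size of the gap for the two kernels that they consider.

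## II. Related work and our contribution

### A. Kernel nuclear norm and kernelized factorization

Robust kernel PCA [3] penalizes $\|\phi(X)\|_*$ directly, which requires decomposing an $n\times n$ kernel matrix. The models in [1], [2] use instead
$$
\tfrac12\|\phi(X)-\phi(D)C\|_F^2+\tfrac{\lambda_D}2\|\phi(D)\|_F^2+\tfrac{\lambda_C}2\|C\|_F^2.\tag{2}
$$
In RNLMF, $X$ is the observed matrix minus an estimate of the noise. We study (2) for a given $X$.

Three results in [1] connect (2) with the nuclear norm. Lemma 3 there gives $\frac12(\|\phi(D)\|_F^2+\|C\|_F^2)\ge\|\phi(X)\|_*$ for exact factorizations. Corollary 2 is a weighted version. Lemma 4 gives $\sqrt d\,\|C\|_F\ge\|\phi(D)C\|_*$ for the RBF kernel. We know of no earlier work that determines how loose these bounds can be. Analyses of the Nyström method, such as [11], concern a different resource, the number of atoms.

### B. Factorization norms and tensor nuclear norms

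With an unlimited number of atoms, factorization penalties lead to convex functions of the product, which can be bounded by duality [5], [6]. Our Lemma 2 is an instance of this principle.

For the homogeneous polynomial kernel, that function is a partially symmetric nuclear norm of the tensor $\sum_i x_i^{\otimes q}\otimes e_i$, and $\phi(X)$ is a flattening of the tensor. Hu [7] compares the nuclear norms of a general tensor and its flattenings, sharply in order three. His extremal tensor has a slice proportional to the identity matrix, which is not a feature vector $xx^\top$. In our problem every column of $\phi(X)$ is itself an admissible atom, so such examples do not apply.

Our dual certificates are related to those used by Derksen [8] for structured tensors. Our main construction uses the set system of the secret sharing scheme of Ito, Saito and Nishizeki [9]. We also use Maurey's sampling argument [10].

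### C. Contributions of this paper

First, for the RBF and nonlinear polynomial kernels in unrestricted dimension, we show that the worst-case gap at relative error $\epsilon\le1/2$ is exactly $1/(4\epsilon)$ (Theorem 1). Its order remains $1/\epsilon$ on spheres of any fixed radius (Theorem 2).

Second, we study the role of the dimension. For nonlinear polynomial kernels, exact factorization can lose a power of $m$ (Theorem 3). For the RBF kernel, we find the asymptotic gap in each fixed dimension, and show that a gap of $\epsilon^{-1+o(1)}$ first appears in dimension $\Theta(\ln(1/\epsilon))$ (Theorem 4).

Third, for the RBF kernel we compare the optimal value of (2) with that of its convex relaxation, with the optimal exponent and leading constant (Corollary 1).

## III. The gap in kernel feature space

### A. Definition and a general upper bound

Let $\mathcal K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ maps $\mathbb R^m$ into a real Hilbert space $\mathcal H$. The main examples are
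$$
\text{Poly: }\ \mathcal K(x,y)=(x^\top y+c)^q,\quad c\ge0,\qquad\qquad \text{RBF: }\ \mathcal K(x,y)=e^{-\|x-y\|^2/(2\sigma^2)}.
$$
We always assume $\phi(X)\ne0$. For $0\le\epsilon<1$, define
$$
\mathcal R_\epsilon(X)=\inf\Big\{\|\phi(D)\|_F\|C\|_F:\ \|\phi(X)-\phi(D)C\|_F\le\epsilon\|\phi(X)\|_F\Big\},
$$
where the infimum is over all $d\ge1$, $D\in\mathbb R^{m\times d}$ and $C\in\mathbb R^{d\times n}$. The *gap* is
$$
G_\epsilon(X)=\mathcal R_\epsilon(X)/\|\phi(X)\|_*.
$$
These quantities depend only on the kernel, so we may use any feature map for it. If the left factor were unconstrained, (1) would give a gap of at most one.

The penalty in (2) is at least $\sqrt{\lambda_C\lambda_D}\,\|\phi(D)\|_F\|C\|_F$. Lower bounds on $\mathcal R_\epsilon$ therefore apply to every choice of $d$, $\lambda_C$ and $\lambda_D$. All proofs are in the Appendix.

**Lemma 1.** *For every kernel, every $X$ and every $0<\epsilon<1$, we have $G_\epsilon(X)\le1/(4\epsilon)$.*

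The proof takes $D=X$ and computes $C$ by ridge regression. Our main result says that, in the worst case, no learned dictionary improves on this bound.

**Theorem 1.** *Let $\mathcal K$ be an RBF kernel, or a polynomial kernel with $q\ge2$. For every $0<\epsilon\le1/2$,*
$$
\sup_{m,n}\ \sup_{X\in\mathbb R^{m\times n}}G_\epsilon(X)=\frac1{4\epsilon}.
$$

**Remark 1.** Repeating every column $T$ times multiplies both $\|\phi(X)\|_*$ and $\mathcal R_\epsilon(X)$ by $\sqrt T$. For $\mathcal R_\epsilon$, one direction follows by repeating $C$, and the other by averaging its $T$ blocks. Hence Theorem 1 also holds among matrices for which $\operatorname{rank}\phi(X)/n$ is as small as we wish.

### B. Construction of the worst-case data

For $f\in\mathcal H$, write $f(y)=\langle f,\phi(y)\rangle$. The following lemma handles all dictionaries at once.

**Lemma 2.** *Suppose $f_1,\dots,f_n\in\mathcal H$ and $b\ge0$ satisfy $\sum_if_i(y)^2\le b^2\mathcal K(y,y)$ for all $y\in\mathbb R^m$. Then for all $D$ and $C$,*
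$$
\sum_if_i(x_i)\le\Big(\sum_i\|f_i\|^2\Big)^{1/2}\|\phi(X)-\phi(D)C\|_F+b\,\|\phi(D)\|_F\|C\|_F.
$$

We will build data whose feature matrix has two parts. One has negligible rank. The other carries a fraction $\tau$ of the squared norm, and no atom is much better aligned with it than the data points are. The second part contributes to the nuclear norm in proportion to $\sqrt\tau$, but the cost of fitting a fixed fraction of it does not decrease with $\tau$.

The construction applies to kernels of the form
$$
\mathcal K(x,y)=w(\|x\|)\,w(\|y\|)\,F(x^\top y),\qquad F(u)=\sum_{j\ge0}\alpha_ju^j,\tag{3}
$$
where $w>0$, $F$ is entire, all $\alpha_j\ge0$, and $\alpha_j>0$ for some $j\ge2$. Both kernels in Theorem 1 have this form.

Fix a radius $\delta>0$ and a set of $A$ labels. Let $\mathcal G$ be a family of nonempty label sets that is closed under taking supersets. Call a word $(a_1,\dots,a_j)$ of labels *good* if $\{a_1,\dots,a_j\}\in\mathcal G$. For nonzero $v\in\mathbb R_+^A$, put
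$$
Q(v)=\sum_{j}\alpha_j\Big(\frac{\delta}{\sqrt A}\Big)^j\sum_{(a_1,\dots,a_j)\text{ good}}v_{a_1}\cdots v_{a_j},\qquad \Psi(v)=\frac{Q(v)}{\sqrt{F(\delta^2)F(\|v\|^2)}},
$$
and define
$$
\tau=\Psi(\delta\mathbf 1/\sqrt A),\qquad\beta=\sup_v\Psi(v),\qquad\kappa=w(\delta)^2F(\delta^2).
$$
Cauchy–Schwarz gives $0\le\tau\le\beta\le1$.

**Lemma 3.** *Suppose $\mathcal K$ has the form (3) and $\tau>0$. For every $\eta>0$ there is a matrix $X$, with $n$ columns of norm $\delta$, such that*
$$
\|\phi(X)\|_*\le(\sqrt\tau+\eta)\,n\sqrt\kappa\tag{4}
$$
*and, for all $D$ and $C$,*
$$
\frac{\|\phi(D)\|_F\|C\|_F}{n\sqrt\kappa}\ge\frac1\beta\left(\tau-\sqrt\tau\,\frac{\|\phi(X)-\phi(D)C\|_F}{\|\phi(X)\|_F}\right).\tag{5}
$$
*Consequently, the supremum of $G_\epsilon(X)$ over matrices of all sizes with columns of norm $\delta$ is at least $(\sqrt\tau-\epsilon)/\beta$.*

It remains to make $\beta$ close to $\tau$.

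**Lemma 4.** *For each kernel in Theorem 1 and each $\tau_0\in(0,1)$, there is a sequence of choices $(\delta,A,\mathcal G)$ along which $\tau\to\tau_0$ and $\beta\to\tau_0$.*

### C. Bounded data

The radius in Lemma 4 tends to infinity, whereas the approximation bounds in [1] assume $\|x_i\|<\sigma$. Bounding the data changes only the constant.

**Theorem 2.** *Let $\mathcal K$ have the form (3) and fix $\delta>0$. Let $J$ be the random integer with $\mathbb P[J=j]=\alpha_j\delta^{2j}/F(\delta^2)$. Then*
$$
\liminf_{\epsilon\to0}\ 4\epsilon\sup_XG_\epsilon(X)\ \ge\ \frac{\mathbb E\binom J2}{\big(\mathbb E\big[\binom J2^2\big]\big)^{1/2}}>0,
$$
*where the supremum is over matrices of all sizes with columns of norm $\delta$. For the RBF kernel the right side is $\rho/\sqrt{\rho^2+4\rho+2}$, where $\rho=\delta^2/\sigma^2$.*

**Remark 2.** The default bandwidth in [1] is the mean distance between data points. In our construction this mean tends to $\sqrt2\,\delta$ as $\eta\to0$. The default thus corresponds to $\rho=1/2$, where the constant is $1/\sqrt{17}$.

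## IV. Dependence on the data dimension

### A. Exact factorization with polynomial kernels

The matrices in Lemma 3 are very large. The next result uses explicit matrices with $n\le m^2$ and applies directly to Lemma 3 of [1].

**Theorem 3.** *For every $q\ge2$ there are an integer $M$ and a number $\gamma_q>0$ with the following property. For every polynomial kernel of degree $q$ and every $m=(2M)^r$ with $r\ge1$, some $X\in\mathbb R^{m\times n}$ with $n\le m^2$ satisfies*
$$
G_0(X)\ge m^{\gamma_q}.
$$
*For $q=2$ one can take $M=128$ and $\gamma_2=1/23$. Conversely, every $X$ with $m$ rows satisfies $G_0(X)\le\binom{m+q}q^{1/2}$.*

### B. Approximate factorization with the RBF kernel

For the RBF kernel, let $G^{(m)}_\epsilon$ be the supremum of $G_\epsilon(X)$ over all $n$ and all $X\in\mathbb R^{m\times n}$. It does not depend on $\sigma$, so we set $\sigma=1$. We use the feature map
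$$
\phi(x)=g(\cdot-x)\in L^2(\mathbb R^m),\qquad g(u)=(2/\pi)^{m/4}e^{-\|u\|^2}.
$$
In low dimension we improve on Lemma 1 by spreading atoms around the data. For a real function $h\in L^1(\mathbb R^m)$, define
$$
\mathcal I(h)=\int\Big(\sum_ih(y-x_i)^2\Big)^{1/2}dy.
$$

**Lemma 5.** *(i) If $\|g-h*g\|_2<\epsilon<1$, then $\mathcal R_\epsilon(X)\le\mathcal I(h)$.*

*(ii) If $\tilde g$ is the convolution of $g$ with a probability measure, then $\mathcal I(h)\le\|h/\tilde g\|_2\,\|\phi(X)\|_*$ for every $h\in L^1$.*

Together, the two parts bound the gap by a quantity that does not involve $X$. A regular grid gives the corresponding lower bounds.

**Theorem 4.** *Consider the RBF kernel, and let $L=\ln(1/\epsilon)$.*

*(a) For fixed $m$, as $\epsilon\to0$,*
$$
G^{(m)}_\epsilon=(1+o(1))\,\frac{(L/2)^{m/4}}{\sqrt{\Gamma(m/2+1)}}.
$$

*(b) For all $m\ge1$ and $0<\epsilon<1$, we have $G^{(m)}_\epsilon\le(5+13L/m)^{m/4}$.*

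*(c) For every sufficiently small $\epsilon>0$, there is $m\le14L$ with $G^{(m)}_\epsilon\ge1/(65\,\epsilon\sqrt L)$.*

By (b), the gap is at most $\epsilon^{-o(1)}$ when $m=o(L)$. By (c), dimension $O(L)$ already gives the bound of Lemma 1 up to a factor $O(\sqrt L)$.

## V. Consequence for the regularized objective

Consider the RBF kernel and $\lambda>0$. Let $n\mathcal J_\lambda(X)$ be the infimum of (2) over $d$, $D$, $C$ and all positive weights with $\lambda_C\lambda_D=\lambda^2$. Equivalently,
$$
\mathcal J_\lambda(X)=\frac1n\inf_{d,D,C}\Big\{\tfrac12\|\phi(X)-\phi(D)C\|_F^2+\lambda\|\phi(D)\|_F\|C\|_F\Big\}.
$$
Its convex relaxation is
$$
\mathcal N_\lambda(X)=\frac1n\min_Z\Big\{\tfrac12\|\phi(X)-Z\|_F^2+\lambda\|Z\|_*\Big\}.
$$

**Corollary 1.** *For the RBF kernel, every $X$ and every $\lambda>0$,*
$$
\mathcal N_\lambda(X)\le\mathcal J_\lambda(X)\le\mathcal N_\lambda(X)+\tfrac32\big(\mathcal N_\lambda(X)/4\big)^{2/3}.
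$$
*For every $0<\nu<1/2$, with $\lambda$ and the size of $X$ unrestricted,*
$$
\sup\{\mathcal J_\lambda(X):\ \mathcal N_\lambda(X)\le\nu\}\ge\tfrac32(\nu/4)^{2/3}.
$$

The first inequality is the one supplied by [1]. The other two show that, when the relaxation has a small value $\nu$, the global optimum of the factorized problem can be of order $\nu^{2/3}$ and no larger.

## VI. Conclusion

For the RBF and nonlinear polynomial kernels, requiring atoms to have pre-images costs exactly a factor $1/(4\epsilon)$ in the worst case over all dimensions, at relative error $\epsilon\le1/2$. The nuclear norm inequalities of [1] therefore have no converse with a constant factor.

These are worst-case statements about the regularizer. Our examples are not drawn from the random polynomial model of [1], and we make no claim about denoising error on that model. The best exponent in Theorem 3 remains open, even for $q=2$.

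## Appendix

### A. Proof for Lemma 1

Let $s_i$ be the singular values of $\phi(X)$ and let $K=\phi(X)^\top\phi(X)$. For $\theta>0$, take $D=X$ and $C=K(K+\theta I)^{-1}$. The error $e=\|\phi(X)-\phi(D)C\|_F$ and the coefficients satisfy
$$
e^2=\sum_i\frac{\theta^2s_i^2}{(s_i^2+\theta)^2},\qquad\|C\|_F^2=\sum_i\frac{s_i^4}{(s_i^2+\theta)^2}.
$$
Hence
$$
2\sqrt\theta\,e\,\|C\|_F\le e^2+\theta\|C\|_F^2=\sum_i\frac{\theta s_i^2}{s_i^2+\theta}\le\frac{\sqrt\theta}2\|\phi(X)\|_*.\tag{6}
$$
As $\theta$ runs over $(0,\infty)$, $e$ increases continuously from $0$ to $\|\phi(X)\|_F$. Choose $\theta$ with $e=\epsilon\|\phi(X)\|_F$. Then (6) gives $\|\phi(D)\|_F\|C\|_F\le\|\phi(X)\|_*/(4\epsilon)$. ∎

### B. Proof for Lemma 2

Write $\phi(x_i)=r_i+\sum_jc_{ji}\phi(d_j)$, where $r_i$ is the residual. By Cauchy–Schwarz, $\sum_i\langle f_i,r_i\rangle$ is at most the first term of the bound. Also,
$$
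\sum_{i,j}c_{ji}f_i(d_j)\le\|C\|_F\Big(\sum_j\sum_if_i(d_j)^2\Big)^{1/2}\le b\,\|C\|_F\|\phi(D)\|_F.\qquad∎
$$

### C. Proof for Lemma 3

*The data.* Let $\mathcal B$ be the family of label sets that are not in $\mathcal G$, including the empty set, and let $k=|\mathcal B|$. Following [9], assign to label $a$ the set
$$
T_a=\{B\in\mathcal B:\ a\notin B\}.
$$
These sets have two properties.

1. If $(a_1,\dots,a_j)$ is good, then $T_{a_1}\cup\dots\cup T_{a_j}=\mathcal B$. Indeed, no $B\in\mathcal B$ contains a member of $\mathcal G$.
2. If the word is not good, then $B=\{a_1,\dots,a_j\}$ belongs to $\mathcal B$ and to none of the $T_{a_i}$.

Choose an integer $M\ge k/\eta^2$. The columns of $X$ are indexed by $z\in[M]^{\mathcal B}$, so $n=M^k$. The data space is the direct sum over labels $a$ of blocks whose coordinates are indexed by $[M]^{T_a}$. Put
$$
x(z)=\frac\delta{\sqrt A}\bigoplus_ae_{z|T_a},
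$$
where $z|T_a$ is the restriction of $z$ and $e_{z|T_a}$ is a standard basis vector. Each column has norm $\delta$. Two columns are orthogonal whenever their indices differ at $\emptyset\in\mathcal B$, which justifies Remark 2.

For a vector $y$ in the data space, let $y_a$ be its block with label $a$, and let $y_a(z)$ be the entry of that block at $z|T_a$.

*The nuclear norm.* Use the feature map $\phi(y)=w(\|y\|)\bigoplus_j\sqrt{\alpha_j}\,y^{\otimes j}$. The feature space splits into orthogonal blocks, one for each word, and the block of $y^{\otimes j}$ for $(a_1,\dots,a_j)$ is $y_{a_1}\otimes\dots\otimes y_{a_j}$. Let $P$ be the projection onto the blocks of good words, and put $f_z=P\phi(x(z))$. Then
$$
f_z(x(z))=\|f_z\|^2=w(\delta)^2Q(\delta\mathbf 1/\sqrt A)=\tau\kappa.\tag{7}
$$
Thus $\|P\phi(X)\|_*\le\sum_z\|f_z\|=n\sqrt{\tau\kappa}$.

By property 2, each row of $(I-P)\phi(X)$, viewed as a function of $z$, is independent of at least one of the $k$ coordinates. This matrix therefore has rank at most $kM^{k-1}\le\eta^2n$. Its Frobenius norm is at most $\sqrt{n\kappa}$, so its nuclear norm is at most $\eta n\sqrt\kappa$. This proves (4).

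*The certificate.* For any $y$,
$$
f_z(y)=w(\delta)w(\|y\|)\sum_j\alpha_j\Big(\frac\delta{\sqrt A}\Big)^j\sum_{(a_1,\dots,a_j)\text{ good}}\ \prod_iy_{a_i}(z).
$$
For a good word, property 1 shows that $z\mapsto(z|T_{a_1},\dots,z|T_{a_j})$ is injective. Hence
$$
\sum_z\prod_iy_{a_i}(z)^2\le\prod_i\|y_{a_i}\|^2.
$$
Let $y\ne0$ and $v_a=\|y_a\|$, so that $\|v\|=\|y\|$. The triangle inequality in $\mathbb R^n$ gives
$$
\Big(\sum_zf_z(y)^2\Big)^{1/2}\le w(\delta)w(\|y\|)Q(v)\le\beta\sqrt\kappa\,\sqrt{\mathcal K(y,y)}.
$$
For $y=0$ the left side vanishes. Apply Lemma 2 with $b=\beta\sqrt\kappa$, use (7) and $\|\phi(X)\|_F=\sqrt{n\kappa}$, and divide by $n\kappa$. This gives (5). The last assertion follows from (4) and (5) by letting $\eta\to0$. ∎

### D. Proof for Lemma 4

Since $\tau\le\beta$, it suffices to show $\liminf\tau\ge\tau_0$ and $\limsup\beta\le\tau_0$. Throughout, $t=\|v\|$, so $\sum_av_a\le\sqrt A\,t$.

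*Polynomial kernel.* Here $w=1$ and $F(u)=(u+c)^q$. Use the labels $\mathbb Z_A$ and fix $U\subset\mathbb Z_A$ with $|U|=\lfloor\tau_0A\rfloor$. Let $\mathcal G$ consist of the sets that contain $q$ distinct labels with sum in $U$. Only words of length $q$ contribute to $Q$.

The sum of a uniformly random word of length $q$ is uniform, and the word repeats a label with probability at most $\binom q2/A$. Therefore
$$
\tau\ge\Big(\frac{\delta^2}{\delta^2+c}\Big)^q\,\frac{|U|-\binom q2}A,
$$
and the right side tends to $\tau_0$ as $A,\delta\to\infty$.

For fixed $a_3,\dots,a_q$, consider the $0/1$ matrix indexed by $(a_1,a_2)$ that indicates $\sum_ia_i\in U$. All its row and column sums equal $|U|$, so its spectral norm is at most $|U|$. Hence
$$
Q(v)\le\Big(\frac\delta{\sqrt A}\Big)^q|U|\,t^2(\sqrt A\,t)^{q-2}\le\tau_0(\delta t)^q.
$$
Since $F(\delta^2)F(t^2)\ge(\delta t)^{2q}$, we get $\beta\le\tau_0$.

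*RBF kernel.* By scaling we may take $\sigma=1$, so that $w(t)=e^{-t^2/2}$ and $F(u)=e^u$. Let $A$ be even and use the labels $\pm1,\dots,\pm A/2$. Let $\mathcal G$ consist of the sets that contain some pair $\{a,-a\}$. Define $\ell$ by $1-e^{-\ell}=\tau_0$, and take $\delta^4=2A\ell$.

Put $\nu_a=\delta v_a/\sqrt A$. Grouping words by the multiplicities of their labels gives $Q(v)=e^{\sum_a\nu_a}p(v)$. Here $p(v)$ is the probability that the support of independent Poisson variables with means $\nu_a$ belongs to $\mathcal G$, that is,
$$
p(v)=1-\prod_{a=1}^{A/2}\Big[1-(1-e^{-\nu_a})(1-e^{-\nu_{-a}})\Big].
$$
In particular,
$$
\tau=1-\big[1-(1-e^{-\delta^2/A})^2\big]^{A/2}\longrightarrow1-e^{-\ell}=\tau_0\qquad(A\to\infty).
$$

For $r,s\ge0$ we have $(1-e^{-r})(1-e^{-s})\le1-e^{-rs}$. This is immediate for $s\ge1$. For $s\le1$, concavity gives $1-e^{-rs}\ge s(1-e^{-r})$, and $s\ge1-e^{-s}$. It follows that
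$$
p(v)\le1-e^{-\sum_{a>0}\nu_a\nu_{-a}}\le1-e^{-\ell t^2/\delta^2}\le\tau_0\max\{1,t^2/\delta^2\}.
$$
Since $\sum_a\nu_a\le\delta t$,
$$
\Psi(v)\le\tau_0\max\{1,t^2/\delta^2\}\,e^{-(t-\delta)^2/2}\le\tau_0\,e^{2/\delta^2}.
$$
For the last step, when $t=\delta+s$ with $s\ge0$, use $(1+s/\delta)^2\le e^{2s/\delta}$ and $2s/\delta-s^2/2\le2/\delta^2$. Finally, $\delta\to\infty$ as $A\to\infty$. ∎

### E. Proof for Theorem 1

Lemma 1 gives the upper bound. By Lemmas 3 and 4, the supremum is at least $(\sqrt{\tau_0}-\epsilon)/\tau_0$ for every $\tau_0\in(0,1)$. Let $\tau_0\to4\epsilon^2$. ∎

### F. Proof for Theorem 2

Use the labels $\pm1,\dots,\pm A/2$ and the family of sets that contain a pair $\{a,-a\}$, now with $\delta$ fixed. Write $\mu_1=\mathbb E\binom J2$ and $\mu_2=\mathbb E[\binom J2^2]$. Both are finite and positive by the assumptions on $F$.

Let $\pi_j$ be the probability that a uniformly random word of length $j$ is good, so that $\tau=\mathbb E\pi_J$. A given pair of positions carries opposite labels with probability $1/A$. Two different pairs both do so with probability $1/A^2$. The Bonferroni inequalities give $A\pi_j\le\binom j2$ and $A\pi_j\to\binom j2$. By dominated convergence, $A\tau\to\mu_1$.

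A union bound over pairs of positions gives, with $t=\|v\|$,
$$
\sum_{(a_1,\dots,a_j)\text{ good}}\ \prod_iv_{a_i}\le\binom j2t^2(\sqrt A\,t)^{j-2}.
$$
By Cauchy–Schwarz,
$$
Q(v)\le\frac1A\sum_j\alpha_j\binom j2(\delta t)^j\le\frac1A\sqrt{\mu_2F(\delta^2)F(t^2)}.
$$
Thus $\beta\le\sqrt{\mu_2}/A$.

As $\epsilon\to0$, choose even $A\sim\mu_1/(4\epsilon^2)$. Then $\sqrt\tau\sim2\epsilon$, and Lemma 3 gives
$$
\sup_XG_\epsilon(X)\ge(1-o(1))\frac{\epsilon A}{\sqrt{\mu_2}}=(1-o(1))\frac{\mu_1}{4\epsilon\sqrt{\mu_2}}.
$$
For the RBF kernel, $J$ is Poisson with mean $\rho$. Hence $2\mu_1=\rho^2$ and $4\mu_2=\rho^4+4\rho^3+2\rho^2$. ∎

### G. Proof for Theorem 3

For $z=(z_{i,0},z_{i,1})_{i\le r}\in[M]^{2r}$, define the unit vector
$$
x(z)=\bigotimes_{i=1}^r\frac{e_{z_{i,0}}\oplus e_{z_{i,1}}}{\sqrt2}.
$$
These vectors form a matrix $X$ with $m=(2M)^r$ and $n=M^{2r}\le m^2$.

Split $y\in\mathbb R^m$ into blocks $y_a$, $a\in\{0,1\}^r$, each with coordinates indexed by $[M]^r$. Let $y_a(z)$ be the entry of $y_a$ at $(z_{i,a_i})_{i\le r}$, and let $\bar a$ be the complement of $a$. Then $\sum_zy_a(z)^2y_{\bar a}(z)^2=\|y_a\|^2\|y_{\bar a}\|^2$. Define
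$$
f_z(y)=(x(z)^\top y)^{q-2}\sum_ay_a(z)\,y_{\bar a}(z).
$$
This is a homogeneous polynomial of degree $q$, so it is represented by an element of the feature space. It satisfies $f_z(x(z))=1$ and
$$
\Big(\sum_zf_z(y)^2\Big)^{1/2}\le\|y\|^{q-2}\sum_a\|y_a\|\|y_{\bar a}\|\le\|y\|^q\le\sqrt{\mathcal K(y,y)}.
$$
Lemma 2 now gives $\mathcal R_0(tX)\ge nt^q$ for every $t>0$.

As $t\to\infty$, the kernel matrix of $tX$ divided by $t^{2q}$ tends to $K_1^{\otimes r}$, where
$$
K_1=\mu I+2^{-q}\big(I_M\otimes\mathbf 1\mathbf 1^\top+\mathbf 1\mathbf 1^\top\otimes I_M\big),\qquad\mu=1-2^{1-q}.
$$
Hence $\liminf_{t\to\infty}G_0(tX)\ge\varrho^{-r}$, with $\varrho=M^{-2}\operatorname{Tr}K_1^{1/2}$.

The eigenvalues of $K_1$ are $\mu$, $\mu+2^{-q}M$ and $\mu+2^{1-q}M$, with multiplicities $(M-1)^2$, $2(M-1)$ and $1$. Thus $\varrho\to\sqrt\mu<1$ as $M\to\infty$. Fix $M$ and $\gamma_q>0$ with $\varrho<(2M)^{-\gamma_q}$, and take $t$ large. For $q=2$ and $M=128$,
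$$
\varrho=\frac{127^2/\sqrt2+127\sqrt{130}+\sqrt{64.5}}{128^2}<0.785<256^{-1/23}.
$$

For the converse, take $D=X$ and let $C$ be the projection onto the row space of $\phi(X)$. Then $\|C\|_F^2=\operatorname{rank}\phi(X)\le\binom{m+q}q$, and $\|\phi(X)\|_F\le\|\phi(X)\|_*$. ∎

### H. Proof for Lemma 5

Let $H(y)=(h(y-x_i))_{i\le n}$, so that $\mathcal I(h)=\int\|H(y)\|\,dy<\infty$.

(i) The hypothesis implies $\mathcal I(h)>0$. The matrix $Y=\int\phi(y)H(y)^\top dy$ has columns $(h*g)(\cdot-x_i)$. Hence $\|\phi(X)-Y\|_F<\epsilon\sqrt n$.

Draw $d$ independent atoms $d_j$ with density $\|H(y)\|/\mathcal I(h)$. Let row $j$ of $C$ be
$$
\frac{\mathcal I(h)}d\,\frac{H(d_j)^\top}{\|H(d_j)\|}.
$$
Then $\|\phi(D)\|_F\|C\|_F=\mathcal I(h)$ and $\mathbb E[\phi(D)C]=Y$. By independence, $\mathbb E\|\phi(D)C-Y\|_F^2\le\mathcal I(h)^2/d$. For large $d$, some outcome therefore has relative error at most $\epsilon$.

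(ii) Let $\tilde\Phi$ have columns $\tilde g(\cdot-x_i)$. Convolution with a probability measure is a contraction on $L^2$, so $\|\tilde\Phi\|_*\le\|\phi(X)\|_*$. Put $p=h/\tilde g$; we may assume $p\in L^2$. Let $Z$ have columns
$$
Z_i(y)=p(y-x_i)\,h(y-x_i)/\|H(y)\|,
$$
with value zero where $H(y)=0$. For $v\in\mathbb R^n$, Cauchy–Schwarz gives $|(Zv)(y)|^2\le\sum_iv_i^2\,p(y-x_i)^2$. Integrating shows that the operator norm of $Z$ is at most $\|p\|_2$. Therefore
$$
\mathcal I(h)=\sum_i\int Z_i(y)\,\tilde g(y-x_i)\,dy=\langle Z,\tilde\Phi\rangle\le\|p\|_2\,\|\phi(X)\|_*.\qquad∎
$$

### I. Proof for Theorem 4

We use $\hat f(\omega)=\int f(u)e^{-i\omega^\top u}du$, so that $\hat g(\omega)=(2\pi)^{m/4}e^{-\|\omega\|^2/4}$. Let $S_W$ be the function whose transform is the indicator of the ball $\|\omega\|\le W$. By Plancherel's theorem, $S_W(0)=\|S_W\|_2^2$ and
$$
V(W):=\frac{\|S_W\|_2}{g(0)}=\frac{(W^2/8)^{m/4}}{\sqrt{\Gamma(m/2+1)}}.
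$$

*Upper bounds.* For $\zeta>0$, set
$$
h(u)=S_W(u)\,e^{-\zeta\|u\|^2/2},\qquad W^2=(1+\zeta)\big(m+2\sqrt{2mL}+4L\big).
$$
Let $\omega$ and $\xi$ be independent standard Gaussian vectors. We have $\hat h(\omega)=\mathbb P_\xi[\|\omega+\sqrt\zeta\,\xi\|\le W]\in(0,1)$. Since $(2\pi)^{-m}\hat g^2$ is the standard Gaussian density,
$$
\|g-h*g\|_2^2=\mathbb E(1-\hat h(\omega))^2<\mathbb E(1-\hat h(\omega))=\mathbb P[(1+\zeta)\chi_m^2>W^2]\le\epsilon^2.
$$
The last step is the bound $\mathbb P[\chi_m^2\ge m+2\sqrt{mt}+2t]\le e^{-t}$ of [12], with $t=2L$. By Lemma 5(i), $\mathcal R_\epsilon(X)\le\mathcal I(h)$.

For (b), take $\zeta=2$ and $\tilde g=g$. Then $h/g=S_W/g(0)$ and $W^2\le6m+18L$. Using Lemma 5(ii) and $\Gamma(m/2+1)\ge(m/(2e))^{m/2}$, we get
$$
G^{(m)}_\epsilon\le V(W)\le\Big(\frac{eW^2}{4m}\Big)^{m/4}\le(5+13L/m)^{m/4}.
$$

For (a), fix $0<\zeta<2$. Write $h=h_1+h_2$, where $h_1$ is the restriction of $h$ to $\|u\|\le\zeta$. Then $\|h_1/g\|_2\le e^{\zeta^2}V(W)$.

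Let $\tilde g$ be the convolution of $g$ with the centered Gaussian law of covariance $(1/\zeta-1/2)I$. It is proportional to $e^{-\zeta\|u\|^2/2}$, so
$$
\|h_2/\tilde g\|_2=\tilde g(0)^{-1}\big\|S_W\mathbf 1_{\|u\|>\zeta}\big\|_2=o(V(W))\qquad(W\to\infty).
$$
Here we used $S_W(u)=W^mS_1(Wu)$ and $S_1\in L^2$. Apply Lemma 5(ii) to both terms of $\mathcal I(h)\le\mathcal I(h_1)+\mathcal I(h_2)$. Since $W^2\sim4(1+\zeta)L$,
$$
\limsup_{\epsilon\to0}\ G^{(m)}_\epsilon/V(2\sqrt L)\le e^{\zeta^2}(1+\zeta)^{m/4}.
$$
Letting $\zeta\to0$ gives the upper bound in (a).

*Lower bounds.* We show that, for every $W>0$,
$$
G^{(m)}_\epsilon\ge V(W)-\epsilon\,2^{-m/2}e^{W^2/4}.\tag{8}
$$
Let $\Delta=\pi/W$, and let $X$ list the $n=T^m$ points of the grid $\Delta\{1,\dots,T\}^m$. Define $f$ by $\hat f=\hat S_W/\hat g$ and put $f_i=f(\cdot-x_i)$. Then
$$
\langle f_i,\phi(y)\rangle=S_W(y-x_i),\qquad\|f_i\|_2\le(2\pi)^{-m/4}e^{W^2/4}\|S_W\|_2.
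$$
Parseval's identity on the cube $[-W,W]^m$ gives, for every $y$,
$$
\sum_{x\in\Delta\mathbb Z^m}S_W(y-x)^2=\Delta^{-m}\|S_W\|_2^2.
$$
Lemma 2 with $b=\Delta^{-m/2}\|S_W\|_2$ therefore yields
$$
\mathcal R_\epsilon(X)\ge n\Delta^{m/2}\big(\|S_W\|_2-\epsilon(2\pi)^{-m/4}e^{W^2/4}\big).\tag{9}
$$

The kernel matrix of $X$ is $K_T^{\otimes m}$, where $K_T=(e^{-\Delta^2(i-j)^2/2})_{i,j\le T}$. Let $g_1$ be the one-dimensional version of $g$. By Poisson summation, the Toeplitz matrices $K_T$ have the symbol
$$
\varphi(t)=\Delta^{-1}\sum_{l\in\mathbb Z}\hat g_1\big((t+2\pi l)/\Delta\big)^2.
$$
Szegő's theorem [13] states that $T^{-1}\operatorname{Tr}\psi(K_T)\to\frac1{2\pi}\int_{-\pi}^\pi\psi(\varphi(t))\,dt$ for a continuous real symbol $\varphi$ and any $\psi$ continuous on its range. Since the square root is subadditive,
$$
\lim_{T\to\infty}\frac{\operatorname{Tr}K_T^{1/2}}T\le\frac{\Delta^{-1/2}}{2\pi}\int_{\mathbb R}\hat g_1(t/\Delta)\,dt=\Delta^{1/2}g_1(0).
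$$
Thus $\|\phi(X)\|_*\le(1+o(1))\,n\Delta^{m/2}g(0)$ as $T\to\infty$. Together with (9), this proves (8).

Taking $W^2=4L$ in (8) gives $G^{(m)}_\epsilon\ge V(2\sqrt L)-2^{-m/2}$, which completes (a).

For (c), take $W^2=2m$ and write $u=(e/2)^{m/4}$. Stirling's formula gives $\Gamma(m/2+1)\le4\sqrt m\,(m/(2e))^{m/2}$, so (8) implies
$$
G^{(m)}_\epsilon\ge\frac u{2m^{1/4}}-\epsilon u^2.
$$
Let $u_0=1/(4\epsilon(14L)^{1/4})$, and choose the largest $m$ with $u\le u_0$. For small $\epsilon$ we have $m\ge1$ and $(2/e)^{1/4}u_0\le u\le1/\epsilon$. Hence $m\le4L/\ln(e/2)\le14L$, and
$$
G^{(m)}_\epsilon\ge\frac u{4(14L)^{1/4}}\ge\frac{(2/e)^{1/4}}{16\,\epsilon\sqrt{14L}}\ge\frac1{65\,\epsilon\sqrt L}.\qquad∎
$$

### J. Proof for Corollary 1

The inequality $\mathcal N_\lambda\le\mathcal J_\lambda$ follows from (1). Singular value thresholding gives $n\mathcal N_\lambda=\sum_iH_\lambda(s_i)$, where $H_\lambda(s)=s^2/2$ for $s\le\lambda$ and $H_\lambda(s)=\lambda s-\lambda^2/2$ otherwise.

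For $\theta>0$, let $\psi(s)=\theta s^2/(2(s^2+\theta))$ and $t=\sqrt\theta/\lambda$. We claim that $\psi\le(1+t/4)H_\lambda$. For $s\le\lambda$ this follows from $\psi(s)\le s^2/2$. For $s>\lambda$ we have $H_\lambda(s)\ge\lambda s/2$, and there are two cases.

- If $s\le\sqrt\theta/4$, then $\psi(s)\le s\sqrt\theta/8\le\frac t4H_\lambda(s)$.
- If $s>\sqrt\theta/4$, then $\psi(s)\le s\sqrt\theta/4=\frac t4H_\lambda(s)+\lambda\sqrt\theta/8\le(1+\frac t4)H_\lambda(s)$.

Take $D$ and $C$ as in the proof of Lemma 1. We have $\lambda\sqrt n\,\|C\|_F\le\frac\theta2\|C\|_F^2+\frac n{2t^2}$. The equality in (6) then gives
$$
\mathcal J_\lambda\le\frac1{2t^2}+\frac1n\sum_i\psi(s_i)\le\frac1{2t^2}+\Big(1+\frac t4\Big)\mathcal N_\lambda.
$$
Choosing $t=(4/\mathcal N_\lambda)^{1/3}$ proves the upper bound.

For the last assertion, fix $0<\tau_0<(2\nu)^{2/3}$ and $\lambda=\tau_0/2$. Take the matrices of Lemma 3 along the sequence of Lemma 4, with $\eta\to0$. Here $\kappa=1$. By (4),
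$$
\mathcal N_\lambda\le\lambda(\sqrt\tau+\eta)\longrightarrow\tau_0^{3/2}/2<\nu.
$$
By (5),
$$
\mathcal J_\lambda\ge\min_{e\in\mathbb R}\Big\{\frac{e^2}2+\frac\lambda\beta(\tau-\sqrt\tau\,e)\Big\}=\frac{\lambda\tau}\beta-\frac{\lambda^2\tau}{2\beta^2}\longrightarrow\frac{3\tau_0}8.
$$
Let $\tau_0\to(2\nu)^{2/3}$ and note that $\frac38(2\nu)^{2/3}=\frac32(\nu/4)^{2/3}$. ∎
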